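\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{Approximate Controllability of Fractional Hemivariational Inequalities in Banach Spaces:\\ A Proof without Fixed Point Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumbhakar, Deeksha and Pandey proved an approximate controllability theorem for Caputo fractional hemivariational inequalities in super-reflexive Banach spaces. We give an elementary proof of their theorem. The system runs without control until shortly before the final time, and its error is then corrected once, by a control of the linear system. The proof needs no fixed point theorem, controllability Gramian, duality mapping or renorming. It applies to every separable reflexive state space, and it produces a step function control supported in an arbitrarily short final interval. A fractional heat equation serves as an example.
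\end{abstract}

\section{Introduction}

Hemivariational inequalities go back to Panagiotopoulos \cite{Pan}, who used Clarke's generalized gradient to describe mechanical laws that are neither smooth nor monotone. For media with memory, such laws are coupled with a fractional time derivative. A basic question about the resulting systems is whether a control can bring the state arbitrarily close to any prescribed target.

This paper concerns that question for the problem
\begin{equation}\label{HV}
\begin{cases}
\langle v^*,-{}^CD_t^\alpha q(t)+Aq(t)+Bu(t)\rangle+F^0(t,q(t);H^*v^*)\ge0,\quad v^*\in X^*,\ t\in I,\\
q(0)=x_0,
\end{cases}
\end{equation}
where $I=[0,a]$ and ${}^CD_t^\alpha$ is the Caputo derivative of order $\frac12<\alpha<1$. The operator $A$ generates a compact semigroup on a Banach space $X$, the controls lie in $L^2(I,U)$ for a separable Hilbert space $U$, and $B:U\to X$ and $H:X^*\to X$ are bounded and linear. The function $F(t,\cdot)$ is locally Lipschitz, with Clarke directional derivative $F^0$.

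In Hilbert spaces the question was studied in \cite{LLM} for first order problems and in \cite{LLL} for fractional ones. Kumbhakar, Deeksha and Pandey \cite[Theorem 3.13]{KDP} treated separable super-reflexive spaces. They showed that \eqref{HV} inherits approximate controllability from its linear part when $\partial F$ has a suitably integrable bound independent of the state. Following Mahmudov \cite{Mah}, they build the control from the nonlinear operator $(\epsilon\,\mathrm{Id}+R_\alpha(a)J)^{-1}$, where $R_\alpha(a)$ is a Gramian and $J$ is the duality mapping. They then apply Glicksberg's fixed point theorem in the weak topology of $L^1(I,X^*)$ and let $\epsilon\to0$. The recent work \cite{JAM} on neutral inclusions follows the same scheme.

Two other approaches are known for semilinear equations. Naito and Seidman \cite{NS} compare the linear and nonlinear reachable sets directly, again through a fixed point argument. The second approach, which is the one we adopt, applies the control only on a short final interval. It appears in Bashirov and Ghahramanlou \cite{BG}, and in Henr\'iquez and Pinaud \cite{HP}, who attribute it to Wang. Those two papers concern single-valued first order equations, and they \emph{assume} that the linear system is controllable on arbitrarily short intervals. The theorem of \cite{KDP} has no such hypothesis. Our observation is that none is needed when $\alpha<1$, and that neither memory nor nonuniqueness of solutions obstructs the method.

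The resulting proof differs from that of \cite{KDP} in the following respects.
\begin{itemize}
\item[(i)] The control is chosen once, before the controlled trajectory is constructed. No fixed point theorem is used, even for the existence of solutions.
\item[(ii)] The Gramian and the duality mapping do not occur. This removes the convexity problem addressed in \cite{KDP}, the renorming theorem, and the results on the invertibility, continuity and limiting behaviour of the operator above.
\item[(iii)] No lemma of \cite{KDP} and no controllability or existence theorem is quoted. The textbook facts that we use are stated in Section 2.
\item[(iv)] The conclusion is stronger. Reflexivity replaces super-reflexivity, and the control is a step function that vanishes until a time as close to $a$ as we wish.
\end{itemize}

The remaining sections are arranged as follows.
\begin{itemize}
\item[(1)] Section 2 fixes the notation, tools and hypotheses.
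\item[(2)] Section 3 proves the controllability theorem.
\item[(3)] Section 4 applies it to a heat equation.
\item[(4)] Section 5 is an appendix proving two classical facts on Laplace transforms.
\end{itemize}

\section{Preliminaries}

Throughout, $X$ is a real separable reflexive Banach space, so that $X^*$ is separable and reflexive too. Every super-reflexive space is reflexive. We write $\langle x^*,x\rangle$ for the duality pairing, $\rightharpoonup$ for weak convergence, and $\widehat\varphi(\lambda)=\int_0^\infty e^{-\lambda t}\varphi(t)\,dt$ for the Laplace transform. Vector-valued integrals are Bochner integrals.

We fix $\frac12<\alpha<1$ and $0<\alpha_1<\alpha$, and set $p=\min\{2,1/\alpha_1\}$. Since $p>1/\alpha$, the conjugate exponent $p'$ is finite and
\begin{equation}\label{exponent}
(1-\alpha)p'<1.
\end{equation}

\subsection{Basic facts on fractional calculus}

Let $w_\alpha$ be the one-sided stable probability density on $(0,\infty)$, and put $\xi_\alpha(\tau)=\frac1\alpha\tau^{-1-1/\alpha}w_\alpha(\tau^{-1/\alpha})$. These nonnegative functions satisfy (see \cite{MMP})
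\begin{equation}\label{density}
\widehat{w_\alpha}(\lambda)=e^{-\lambda^\alpha}\quad(\lambda\ge0),\qquad
\int_0^\infty e^{c\tau}\xi_\alpha(\tau)\,d\tau=\sum_{n=0}^\infty\frac{c^n}{\Gamma(1+\alpha n)}<\infty\quad(c\ge0).
\end{equation}
Let $\{T(t)\}_{t\ge0}$ be the strongly continuous semigroup generated by $A$. There are $M\ge1$ and $\omega\ge0$ with $\norm{T(t)}\le Me^{\omega t}$ for all $t\ge0$ \cite[Theorem 1.2.2]{Pazy}. The solution operators of the Caputo problem are
\begin{equation}\label{operators}
S_\alpha(t)x=\int_0^\infty\xi_\alpha(\tau)T(t^\alpha\tau)x\,d\tau,\qquad
T_\alpha(t)x=\alpha\int_0^\infty\tau\xi_\alpha(\tau)T(t^\alpha\tau)x\,d\tau.
\end{equation}
By \eqref{density} and dominated convergence, both are strongly continuous on $[0,\infty)$. We abbreviate
\[
K(t)=t^{\alpha-1}T_\alpha(t)\quad(t>0),\qquad
V(t)f=\int_0^tK(t-s)f(s)\,ds\quad(t\in I,\ f\in L^p(I,X)).
\]
The operators $V(t)$ are \emph{causal}: $V(t)f$ depends only on the restriction of $f$ to $[0,t)$.

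\subsection{Multivalued maps}

A multimap $\Gamma:I\multimap X^*$ is \emph{measurable} if $\{t:\Gamma(t)\cap C\ne\emptyset\}$ is measurable for every closed $C\subset X^*$. By the Kuratowski--Ryll-Nardzewski theorem \cite{KRN}, a measurable multimap with nonempty closed values in the separable space $X^*$ has a measurable selection.

\subsection{Compactness in Banach spaces}

Besides the Hahn--Banach theorem, we use the following standard facts (see \cite{Bre,HNVW}).
\begin{itemize}
\item The space $L^p(I,X^*)$ is reflexive, and a bounded sequence in a reflexive space has a weakly convergent subsequence.
\item (Mazur's lemma.) If $g_n\rightharpoonup g$, then $g$ lies in the norm closure of $\operatorname{conv}\{g_m:m\ge n\}$ for every $n$.
\item Compact operators map weakly convergent sequences to norm convergent ones, and a norm limit of compact operators is compact.
\item For every Banach space $Y$, simple functions are dense in $L^{p'}(\mathbb R,Y)$, and translation is strongly continuous on this space.
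\end{itemize}
We also recall that if $T(t)$ is compact for all $t>0$, then $t\mapsto T(t)$ is continuous in operator norm on $(0,\infty)$ \cite[Theorem 2.3.2]{Pazy}.

\begin{lemma}\label{compact}
Suppose that $T(t)$ is compact for $t>0$. Then $\norm{K(\cdot)}\in L^{p'}(I)$, each $V(t):L^p(I,X)\to X$ is compact, and $t\mapsto V(t)$ is continuous on $I$ in operator norm.
\end{lemma}

\begin{proof}
Let $Y$ be the Banach space of compact operators on $X$. Since $T:(0,\infty)\to Y$ is continuous, dominated convergence in \eqref{operators} shows that $T_\alpha:(0,a]\to Y$ is bounded and continuous. By \eqref{exponent}, the function $K_0$ equal to $K$ on $(0,a]$ and to $0$ elsewhere belongs to $L^{p'}(\mathbb R,Y)$.

For $\Phi\in L^{p'}(I,Y)$, the operator $f\mapsto\int_I\Phi(s)f(s)\,ds$ has norm at most $\norm{\Phi}_{L^{p'}}$ by H\"older's inequality. If $\Phi=\one_EC$ with $C\in Y$, this operator is $f\mapsto C\int_Ef$, which is compact. By linearity and density, it is compact for every $\Phi$. Finally, $V(t)$ is the operator given by $\Phi=K_0(t-\cdot)$, and this $\Phi$ depends continuously on $t$ in $L^{p'}(I,Y)$.
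\end{proof}

\subsection{Nonsmooth Analysis}

For a locally Lipschitz function $F:X\to\mathbb R$, the Clarke directional derivative and subdifferential are
\begin{gather*}
F^0(x;v)=\limsup_{y\to x,\ s\downarrow0}\frac{F(y+sv)-F(y)}{s},\\
\partial F(x)=\{x^*\in X^*:\langle x^*,v\rangle\le F^0(x;v)\text{ for all }v\in X\}.
\end{gather*}
For a function $F(t,x)$, both are taken in the variable $x$.

\subsection{Hypotheses}

The hypotheses on the linear part and on a multimap $G:I\times X\multimap X^*$ are those of \cite{KDP}.
\begin{itemize}
\item[(T)] The operator $T(t)$ is compact for every $t>0$.
\item[(U)] The linear system ${}^CD_t^\alpha q=Aq+Bu$ is approximately controllable on $I$. That is, $\{V(a)Bu:u\in L^2(I,U)\}$ is dense in $X$.
\item[(G1)] The values of $G$ are nonempty, convex and weakly compact, and $G(\cdot,x)$ is measurable for each $x\in X$.
\item[(G2)] For a.e.\ $t$, if $x_n\to x$, $y_n\rightharpoonup y$ and $y_n\in G(t,x_n)$, then $y\in G(t,x)$.
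\item[(G3)] There is $\eta\in L^{1/\alpha_1}(I,\mathbb R^+)$ such that, for a.e.\ $t$, we have $\norm y\le\eta(t)$ for all $x\in X$ and $y\in G(t,x)$.
\end{itemize}
By the choice of $p$, both $\eta$ and the controls are $p$-integrable.

The case relevant to \eqref{HV} is $G=\partial F$. It satisfies (G1)--(G3) when $F$ is measurable in $t$, locally Lipschitz in $x$, and $\partial F$ obeys the bound in (G3); see \cite[Section 2.1]{Cla} and \cite[Proposition 3.44]{MOS}. These are the conditions (F1)--(F3) of \cite{KDP}.

\section{Main Result}

As in \cite{KDP}, problem \eqref{HV} is treated through the mild solutions of the inclusion
\begin{equation}\label{PC}
\begin{cases}
{}^CD_t^\alpha q(t)\in Aq(t)+HG(t,q(t))+Bu(t),\quad t\in I,\\
q(0)=x_0.
\end{cases}
\end{equation}
For $G=\partial F$ the inclusion implies the inequality, because every $y\in\partial F(t,x)$ satisfies $\langle v^*,Hy\rangle=\langle y,H^*v^*\rangle\le F^0(t,x;H^*v^*)$.

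\begin{definition}
Let $u\in L^2(I,U)$. A function $q\in C(I,X)$ is a \emph{mild solution} of \eqref{PC}, with \emph{selection} $g\in L^1(I,X^*)$, if $g(t)\in G(t,q(t))$ for a.e.\ $t$ and
\begin{equation}\label{mild}
q(t)=S_\alpha(t)x_0+V(t)Bu+V(t)Hg,\qquad t\in I.
\end{equation}
Problem \eqref{PC} is \emph{approximately controllable} on $I$ if, for all $x_0,z\in X$ and $\epsilon>0$, some control has a mild solution with $\norm{q(a)-z}<\epsilon$.
\end{definition}

By (G3), every selection satisfies $\norm{g(t)}\le\eta(t)$ a.e., and so lies in $L^p(I,X^*)$.

\subsection{Novelty and Idea of the Proof}

Let $q_0$ be a solution with zero control. If the nonlinear term did not react to the control, any $u$ with $V(a)Bu\approx z-q_0(a)$ would steer the system close to $z$. It does react, and this is the reason for the fixed point argument in \cite{KDP}.

Suppose, however, that $u$ vanishes before a time $b$. Then we may keep the solution $q_0$ on $[0,b]$, and with it the whole contribution of that interval to the final state. The reaction is confined to $[b,a]$. By (G3), its effect is small when $b$ is close to $a$, however large $u$ may be.

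We therefore need just two facts: solutions exist, and the linear system can be steered by controls supported in $[b,a]$.

\subsection{Basic results about Existence and Controllability}

The first fact follows from Euler's method and the usual convexity argument for differential inclusions (compare \cite{AC}).

\begin{lemma}\label{existence}
Assume {\rm(T)} and {\rm(G1)--(G3)}. Then \eqref{PC} has a mild solution for every $x_0\in X$ and $u\in L^2(I,U)$.
\end{lemma}

\begin{proof}
The function $h(t)=S_\alpha(t)x_0+V(t)Bu$ is continuous by Lemma \ref{compact}. For $n\ge1$, put $t_j=ja/n$ and let $\sigma_n(t)=t_j$ on $[t_j,t_{j+1})$, $0\le j<n$. We define $g_n$ on these intervals in turn. Once it is known on $[0,t_j)$, the point $h(t_j)+V(t_j)Hg_n$ is determined by causality. On $[t_j,t_{j+1})$ we then let $g_n$ be a measurable selection of $G(\cdot,h(t_j)+V(t_j)Hg_n)$. Thus, for a.e.\ $t$,
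\begin{equation}\label{euler}
\norm{g_n(t)}\le\eta(t),\quad g_n(t)\in G(t,x_n(t)),\quad\text{where }x_n(t)=h(\sigma_n(t))+V(\sigma_n(t))Hg_n.
\end{equation}

Pass to a subsequence with $g_n\rightharpoonup g$ in $L^p(I,X^*)$, and put $q(t)=h(t)+V(t)Hg$. By Lemma \ref{compact}, $q$ is continuous, and for each $t\in[0,a)$,
\[
\norm{V(\sigma_n(t))Hg_n-V(t)Hg}\le\norm{V(\sigma_n(t))-V(t)}\norm H\norm\eta_{L^p}+\norm{V(t)H(g_n-g)}\to0.
\]
Hence $x_n(t)\to q(t)$. It remains to show that $g(t)\in G(t,q(t))$ a.e.

By Mazur's lemma there are $\tilde g_n\in\operatorname{conv}\{g_m:m\ge n\}$ with $\norm{\tilde g_n-g}_{L^p}\le2^{-n}$, so that $\tilde g_n(t)\to g(t)$ a.e. Fix $t<a$ at which this convergence, (G2) and \eqref{euler} for all $n$ hold. Suppose that $g(t)$ is not in the closed convex set $G(t,q(t))$. Then there are $v\in X^{**}=X$ and $c\in\mathbb R$ with
\[
\langle y,v\rangle<c<\langle g(t),v\rangle\qquad\text{for all }y\in G(t,q(t)).
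\]
Since $\tilde g_n(t)\to g(t)$, we have $\langle g_m(t),v\rangle>c$ for infinitely many $m$. These $g_m(t)$ are bounded, so a subsequence converges weakly to some $y$ with $\langle y,v\rangle\ge c$. But (G2) gives $y\in G(t,q(t))$, a contradiction.
\end{proof}

The second fact relies on $\alpha<1$. For fractional diffusion equations, approximate controllability in arbitrary time was obtained through Laplace transforms in \cite{FY,Pdf}. The lemma below is an abstract statement of the same kind. For $0\le b<a$, consider the linear subspace
\[
\mathcal R_b=\{V(a)Bu:\ u:I\to U\text{ is a step function and }u=0\text{ on }[0,b)\}.
\]

\begin{lemma}\label{short}
Let $0\le b<a$. If $x^*\in X^*$ vanishes on $\mathcal R_b$, then $\langle x^*,T(t)Bv\rangle=0$ for all $t\ge0$ and $v\in U$. Consequently, under {\rm(U)}, the space $\mathcal R_b$ is dense in $X$.
\end{lemma}

\begin{proof}
Fix $v\in U$, and put $\delta=a-b$, $\varphi(t)=\langle x^*,T(t)Bv\rangle$ and $k(t)=\langle x^*,K(t)Bv\rangle$. The controls $u=\one_{[a-r,a]}v$ give $\int_0^rk(t)\,dt=0$ for $0<r<\delta$, so $k=0$ on $(0,\delta)$. The subordination formula $\widehat k(\lambda)=\widehat\varphi(\lambda^\alpha)$ (Lemma \ref{subordination}) now gives, for $\lambda\ge\lambda_0=(\omega+1)^{1/\alpha}$,
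\[
|\widehat\varphi(\lambda^\alpha)|\le e^{-\delta(\lambda-\lambda_0)}\int_\delta^\infty e^{-\lambda_0t}|k(t)|\,dt=Ce^{-\delta\lambda}.
\]
In other words, $|\widehat\varphi(\mu)|\le C\exp(-\delta\mu^{1/\alpha})$ for large $\mu$. Since $1/\alpha>1$, the transform $\widehat\varphi$ decays faster than every exponential, and hence $\varphi=0$ (Lemma \ref{decay}).

By \eqref{operators} it follows that $\langle x^*,K(t)Bv\rangle=0$ for all $t>0$ and $v\in U$. Thus $\langle x^*,V(a)Bu\rangle=0$ for every $u\in L^2(I,U)$. Under (U) this forces $x^*=0$, so $\mathcal R_b$ is dense by the Hahn--Banach theorem.
\end{proof}

\subsection{Main Result: Approximate Controllability}

\begin{theorem}\label{main}
Let $X$ be a separable reflexive Banach space, and assume {\rm(T)}, {\rm(U)} and {\rm(G1)--(G3)}. Then problem \eqref{PC} is approximately controllable on $I$. Moreover, the control can be taken to be a step function supported in an arbitrarily short interval $[b,a]$.
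\end{theorem}

\begin{proof}
Let $x_0,z\in X$ and $\epsilon>0$. The function $s\mapsto\norm{K(a-s)}\eta(s)$ is integrable on $I$, by Lemma \ref{compact} and H\"older's inequality. Fix any $b\in(0,a)$ so close to $a$ that
\begin{equation}\label{tail}
2\norm H\int_b^a\norm{K(a-s)}\eta(s)\,ds<\frac\epsilon2.
\end{equation}

\noindent\textbf{(STEP-I)} \emph{The control.} By Lemma \ref{existence}, the zero control has a mild solution $q_0$, with selection $g_0$. By Lemma \ref{short}, there is a step function $u$ vanishing on $[0,b)$ such that
\begin{equation}\label{steer}
\norm{q_0(a)+V(a)Bu-z}<\frac\epsilon2.
\end{equation}

\noindent\textbf{(STEP-II)} \emph{The trajectory.} The multimap
\[
\widetilde G(t,x)=
\begin{cases}
\{g_0(t)\},&t<b,\\
G(t,x),&t\ge b,
\end{cases}
\]
satisfies (G1)--(G3) with the same $\eta$. Lemma \ref{existence}, applied to $\widetilde G$ and $u$, gives $q$ and $g$ satisfying \eqref{mild} and $g(t)\in\widetilde G(t,q(t))$ a.e. On $[0,b)$ we have $u=0$ and $g=g_0$ a.e., so $q=q_0$ there by causality. Hence $g(t)\in G(t,q(t))$ holds a.e.\ on $[0,b)$ as well as on $[b,a]$. Thus $q$ is a mild solution of \eqref{PC} for the control $u$.

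\medskip
\noindent\textbf{(STEP-III)} \emph{The error.} Subtracting the formulas \eqref{mild} for $q$ and $q_0$, we obtain
\[
q(a)-z=\bigl(q_0(a)+V(a)Bu-z\bigr)+\int_b^aK(a-s)H\bigl(g(s)-g_0(s)\bigr)\,ds.
\]
Since $\norm{g(s)-g_0(s)}\le2\eta(s)$ a.e., \eqref{tail} and \eqref{steer} give $\norm{q(a)-z}<\epsilon$.
\end{proof}

\begin{remark}
For $X$ super-reflexive and $G=\partial F$, the first assertion is \cite[Theorem 3.13]{KDP}. Super-reflexivity is used there to obtain the continuity of the control built from the duality mapping \cite[Remark 3.14]{KDP}. Theorem \ref{main} shows that the result itself does not depend on it.
\end{remark}

\begin{remark}
The restriction $\alpha>\frac12$ serves only to make \eqref{mild} meaningful for all controls in $L^2(I,U)$. If controls are taken in $L^\infty(I,U)$, both in (U) and in the conclusion, the same proof with $p=1/\alpha_1$ covers every $0<\alpha<1$.
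\end{remark}

\section{Application}

We consider a heat equation of the type studied in \cite[Section 4]{KDP}. For $t\in I$ and $\theta\in(0,\pi)$, let
\begin{equation}\label{heat}
\begin{cases}
\displaystyle{}^CD_t^\alpha y(t,\theta)=\partial_\theta^2y(t,\theta)+\int_0^\pi\min\{\theta,\zeta\}u(t,\zeta)\,d\zeta+\int_0^\pi L(\theta,\zeta)f(t,\zeta)\,d\zeta,\\[2mm]
f(t,\theta)\in\partial j(y(t,\theta)),\qquad y(t,0)=y(t,\pi)=0,\qquad y(0,\cdot)=x_0.
\end{cases}
\end{equation}
Here $L$ is continuous on $[0,\pi]^2$, and $j:\mathbb R\to\mathbb R$ is Lipschitz with constant $\ell$.

Take $X=L^r(0,\pi)$ with $1<r<\infty$, and $U=L^2(0,\pi)$. Let $A$ be the Dirichlet Laplacian, and let $B$ and $H$ be the integral operators with kernels $\min\{\theta,\zeta\}$ and $L$. For $t>0$ the operator $T(t)$ has a continuous kernel on $[0,\pi]^2$, so (T) holds.

The functional $F(x)=\int_0^\pi j(x(\theta))\,d\theta$ is Lipschitz on $X$ with constant $\ell\pi^{1-1/r}$. Hence $G=\partial F$ satisfies (G1)--(G3). Every $f\in\partial F(x)$ satisfies $f(\theta)\in\partial j(x(\theta))$ a.e.\ \cite[Theorem 2.7.5]{Cla}, so mild solutions of \eqref{PC} are mild solutions of \eqref{heat}.

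To check (U), suppose that $x^*$ vanishes on $\mathcal R_0$. The first part of Lemma \ref{short}, with $t=0$, shows that $x^*$ vanishes on the range of $B$. Integration by parts gives $B(-\psi'')=\psi$ for every $\psi\in C_c^\infty(0,\pi)$. This range is therefore dense, so $x^*=0$ and (U) holds. By Theorem \ref{main}, system \eqref{heat} is approximately controllable in $L^r(0,\pi)$.

\section{Appendix}

We prove the two classical facts used in Lemma \ref{short}. The first is the identity from which the formula for $T_\alpha$ is usually derived; see \cite{ZJ}.

\begin{lemma}\label{subordination}
Let $x\in X$ and $x^*\in X^*$, and put $\varphi(t)=\langle x^*,T(t)x\rangle$ and $k(t)=\langle x^*,K(t)x\rangle$. For $\lambda>\omega^{1/\alpha}$, the integral $\widehat k(\lambda)$ converges absolutely and equals $\widehat\varphi(\lambda^\alpha)$.
\end{lemma}

\begin{proof}
The substitution $s=t^\alpha\tau$ in \eqref{operators} and the first identity in \eqref{density} give, respectively,
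\[
k(t)=\int_0^\infty s^{-1/\alpha}w_\alpha(ts^{-1/\alpha})\varphi(s)\,ds,\qquad
\int_0^\infty e^{-\lambda t}s^{-1/\alpha}w_\alpha(ts^{-1/\alpha})\,dt=e^{-\lambda^\alpha s}.
\]
Since $w_\alpha\ge0$ and $\int_0^\infty e^{-\lambda^\alpha s}|\varphi(s)|\,ds<\infty$, the Fubini--Tonelli theorem gives both claims.
\end{proof}

The proof of the second is Phragm\'en's; compare \cite[Lemma 4.1.1]{Pazy}.

\begin{lemma}\label{decay}
Let $\varphi:[0,\infty)\to\mathbb R$ be continuous, with $|\varphi(s)|\le Ce^{\omega s}$. If $e^{t\mu}\widehat\varphi(\mu)\to0$ as $\mu\to\infty$ for every $t>0$, then $\varphi=0$.
\end{lemma}

\begin{proof}
Fix $t>0$ and let $\mu\ge\omega+1$. Expanding the outer exponential gives
\[
\int_0^\infty\Bigl[1-\exp\bigl(-e^{\mu(t-s)}\bigr)\Bigr]\varphi(s)\,ds=\sum_{n=1}^\infty\frac{(-1)^{n-1}}{n!}\,e^{n\mu t}\,\widehat\varphi(n\mu).
\]
Termwise integration is allowed because $\sum_n\frac{e^{n\mu t}}{n!}\int_0^\infty e^{-\mu s}|\varphi(s)|\,ds<\infty$.

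Let $\mu\to\infty$. The right side has modulus at most $(e-1)\sup_{\nu\ge\mu}e^{\nu t}|\widehat\varphi(\nu)|$, which tends to $0$. The bracket on the left tends to $1$ for $s<t$ and to $0$ for $s>t$. It lies between $0$ and $\min\{1,e^{\mu(t-s)}\}\le e^{(\omega+1)(t-s)}$. Dominated convergence therefore gives $\int_0^t\varphi(s)\,ds=0$. Since $t$ is arbitrary, $\varphi=0$.
\end{proof}

\end{document}
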